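\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\1}{\openone}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\avg}{\frac1M\sum_m}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sE}{\mathsf{E}}

\begin{document}

\title{On the Private and Quantum Capacities of Anti-degradable Channels \protect\\ at the Strong Converse Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Over an anti-degradable channel, the number of messages that can be sent with error $\epsilon$ and privacy $\delta$, both in purified distance, is bounded independently of the block length when $\epsilon^2+\delta^2<1$. We ask what can be sent exactly on the circle $\epsilon^2+\delta^2=1$. For every finite-dimensional anti-degradable channel and every point of the circle with $0<\epsilon,\delta<1$, we prove that the optimal rate is the rate $r$ at which the reliability function for ordinary classical communication crosses $r/2$. This rate is positive unless the channel is constant, and we compute it for anti-degradable erasure channels of dimension at least four. For non-constant channels, the known bound inside the circle is attained up to one message at large block length. Outside the circle, we reduce private coding to ordinary coding with error probability $(\epsilon^2+\delta^2-1)/\delta^2$, for every finite-dimensional channel whose private capacity is below its classical capacity. Finally, at the boundary error $1/\sqrt2$ for quantum communication, $n$ uses of an anti-degradable channel with output dimension $d$ generate entanglement of dimension at most $dn+1$, and one such channel reaches $(d-1)n+2$.
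\end{abstract}

\maketitle

\section{Introduction}

A private code for a quantum channel has two figures of merit. The error $\epsilon$ measures how well the receiver decodes the message, and the privacy $\delta$ measures how much the environment learns about it. The private capacity is the best rate when both vanish \cite{CWY,Devetak}. A strong converse says that fixed positive values of $\epsilon$ and $\delta$ do not raise this rate. It can hold only in part of the $(\epsilon,\delta)$ square, because a sender who sometimes transmits a random message gains privacy at the cost of error.

Following the ``pretty strong'' converse of Morgan and Winter \cite{MW}, Baghali Khanian and Hirche \cite{BKH} found such a region for anti-degradable channels, whose private capacity is 0. Write $\epsilon=\sin\alpha$ and $\delta=\sin\beta$. They show that for any number $n$ of channel uses, the number of messages satisfies
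\begin{align}\label{eq:BKH}
M(n,\epsilon,\delta)\leq\frac{1}{\cos^2(\alpha+\beta)}\qquad\text{if }\alpha+\beta<\frac\pi2,
\end{align}
that is, inside the circle $\epsilon^2+\delta^2=1$.\footnote{In \cite{BKH} the condition is stated in the form $\sin(\alpha+\beta)<1$. It has to be read on the branch $\alpha+\beta<\pi/2$, which is the one used in the proof there.} They also bound the dimension of a quantum code by a constant for every error $\epsilon<1/\sqrt2$ (see also \cite{KDWW}). Both bounds diverge at the boundary of their range.

Exponential strong converses have since been proved for the quantum capacity, first for degradable and anti-degradable channels \cite{Kondra} and then in general \cite{CT,BT}. The same has been done for the private capacity under a joint fidelity criterion \cite{Wilde,CHT}. For separate criteria, the results of \cite{Wilde,CHT} say that a code above capacity lies at most exponentially far inside the corresponding trace distance boundary. Bounds of this type do not decide which rates are possible on a boundary. For classical wiretap channels and variational distance, Graves and Wong \cite{GW} show that the rate jumps at the boundary from the private capacity to the ordinary capacity. Their definition lets error and privacy converge to the prescribed values from above, so the boundary inherits the value from outside.

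In this paper, we impose the constraints at every block length, as in \cite{MW,BKH}, and determine the optimal rate $\cP_{\epsilon,\delta}$ on the circle itself. For a finite-dimensional, non-constant, anti-degradable channel $\cN$ and $0<\epsilon,\delta<1$, the full picture is
\begin{align}\label{eq:picture}
\cP_{\epsilon,\delta}(\cN)=
\begin{cases}
0, & \epsilon^2+\delta^2<1,\\
\sup\{r:\sE(r)\geq r/2\}, & \epsilon^2+\delta^2=1,\\
\cC(\cN), & \epsilon^2+\delta^2>1.
\end{cases}
\end{align}
Here $\cC$ is the classical capacity and $\sE$ is the reliability function for classical communication without privacy, with entangled inputs allowed. The first line is \cite{BKH}. The second line is our main result. The rate there is positive and is the same at all these points of the circle. The function $\sE$ is not known for every channel, but we can evaluate the formula for anti-degradable erasure channels of dimension at least 4. For the 50\% erasure channel of dimension 4, the three values in Eq.~(\ref{eq:picture}) are $0$, about $0.454$, and $1$ bit.

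The reason for the formula is as follows. By Eq.~(\ref{eq:BKH}), a code with $M$ messages can lie inside the circle by a distance of order at most $1/\sqrt M$. We prove that it is pushed outward by the least error probability of an ordinary code of comparable size, up to a factor of order $n$. The circle can be reached as long as the first effect dominates. This determines $\log M(n,\epsilon,\delta)$ up to $O(\log n)$ in terms of ordinary codes.

We also refine the other two lines of Eq.~(\ref{eq:picture}). Inside the circle, Eq.~(\ref{eq:BKH}) is attained up to one message for large $n$. Outside, private codes have essentially the size of ordinary codes with error probability $(\epsilon^2+\delta^2-1)/\delta^2$. This holds for every finite-dimensional channel whose private capacity is below its classical capacity, and it is precise enough to transfer second-order expansions. For quantum communication over anti-degradable channels the boundary behaves differently. At error $1/\sqrt2$ at most $\log n+O(1)$ qubits can be sent, and this is attained by amplitude damping. The finite block length bound in \cite[Proposition 2]{Kondra}, which covers all errors, gives $O(\sqrt n\log n)$ at this point.

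\bigskip
Section~\ref{Sec:Prelim} collects notation and three lemmas, and Section~\ref{Sec:Def} defines the codes. We treat the private capacity on the circle in Section~\ref{Sec:On} and off the circle in Section~\ref{Sec:Off}. Section~\ref{Sec:Quantum} concerns the quantum capacity, and Section~\ref{Sec:Discussion} lists what remains open.

\section{Notation and Preliminaries}\label{Sec:Prelim}

All systems are finite dimensional, $|B|$ is the dimension of $B$, and logarithms are to base 2. We write $\|\cdot\|$ for the norm of a vector and for the operator norm. For a vector $\chi$, the marginal of $\proj\chi$ on $S$ is denoted by $\chi^S$. The fidelity of two positive operators is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. It is monotone in each argument, and by Uhlmann's theorem it is the largest overlap of two purifications. The purified distance of two states is $\sqrt{1-F^2}$.

Let $\cN:A'\to B$ be a channel with Stinespring isometry $V:A'\hookrightarrow BE$ and complementary channel $\cN_c:A'\to E$. It is anti-degradable if $\cN=\cM\circ\cN_c$ for some channel $\cM$, and constant if its output does not depend on the input state. For $n$ uses, let $\Pi_i$ be the projector $VV^\dagger$ on $B_iE_i$, and put
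\begin{align}
\Pi=\Pi_1\cdots\Pi_n,\qquad \bar\Pi=\frac1n\sum_{i=1}^n\Pi_i .
\end{align}
A unit vector on $B^nE^nR$, where $R$ is a reference system, purifies an output of $V^{\ox n}$ if and only if it is fixed by $\Pi$. The eigenvalues of $\bar\Pi$ lie in $\{0,\frac1n,\dots,1\}$, and $\Pi$ projects onto the eigenspace of 1. Hence
\begin{align}\label{eq:gap}
\bar\Pi^2\leq\bar\Pi\leq\Big(1-\frac1n\Big)\1+\frac1n\Pi .
\end{align}

For $S\in\{B,E\}$ and a family $\chi=(\chi_1,\dots,\chi_M)$ of vectors on $B^nE^nR$, define
\begin{align}
\|\chi\|_S:=\min\big\{\sqrt{\Tr\tau}\ :\ \chi_m^{S^n}\leq\tau\ \text{ for all }m\big\}.
\end{align}
Up to normalization, this is an exponentiated min-entropy of $m$ conditioned on $S^n$. Operators act on a family member by member.

\begin{lemma}\label{lem:norm}
The function $\|\cdot\|_S$ is a norm, and $\|\bar\Pi\chi\|_S\leq|S|\,\|\chi\|_S$. Moreover, every POVM $\{\Lambda_m\}_{m=1}^M$ on $B^n$ satisfies
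\begin{align}\label{eq:guess}
\avg\|\Lambda_m^{1/2}\chi_m\|\leq\frac{\|\chi\|_B}{\sqrt M}.
\end{align}
\end{lemma}
\begin{proof}
Homogeneity and definiteness are clear. For $t>0$ we have $\proj{v+w}\leq(1+t)\proj v+(1+t^{-1})\proj w$. Thus $\|\chi+\chi'\|_S^2\leq(1+t)\|\chi\|_S^2+(1+t^{-1})\|\chi'\|_S^2$, and optimizing $t$ gives the triangle inequality.

Let $\tau$ be optimal for $\chi$. Every positive operator obeys $\rho^{XY}\leq|X|\,\1^X\ox\rho^Y$, and applying $\Pi_i$ can only decrease the marginal on $S^n\setminus S_i$. Therefore
\begin{align}
(\Pi_i\chi_m)^{S^n}\leq|S|\,\1^{S_i}\ox\chi_m^{S^n\setminus S_i}\leq|S|\,\1^{S_i}\ox\Tr_{S_i}\tau .
\end{align}
The right side has trace $|S|^2\Tr\tau$, so $\|\Pi_i\chi\|_S\leq|S|\,\|\chi\|_S$. The triangle inequality gives the same bound for $\bar\Pi$.

For $S=B$ we have $\sum_m\|\Lambda_m^{1/2}\chi_m\|^2\leq\sum_m\Tr\Lambda_m\tau=\Tr\tau$, and Eq.~(\ref{eq:guess}) follows by the Cauchy--Schwarz inequality.
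\end{proof}

The next lemma is needed only outside the circle. It is a standard approximation of the AND function \cite{KLS,BCWZ}. Such polynomials were used for quantum strong converses in \cite{Kondra,BT}. For a polynomial $g(z)=\sum_jg_jz^j$, write $|g|_d=\sum_j|g_j|d^j$. This quantity is submultiplicative, and Lemma~\ref{lem:norm} gives
\begin{align}\label{eq:cost}
\|g(\bar\Pi)\chi\|_S\leq|g|_{d}\,\|\chi\|_S\qquad\text{for }d=|S|.
\end{align}

\begin{lemma}\label{lem:poly}
For all $d\geq1$ and $\gamma>0$ there is $\gamma'>0$ such that, for all large $n$, some polynomial $g$ satisfies $|g|_d\leq2^{\gamma n}$ and $\|g(\bar\Pi)-\Pi\|\leq2^{-\gamma'n}$.
\end{lemma}
\begin{proof}
Fix $x\in(0,\frac12)$, and let $\ell=\lfloor xn\rfloor$ and $L=\lceil x^{1/4}n\rceil$. With $T_L$ the Chebyshev polynomial, define
\begin{align}
g(z)=\frac{T_L\big(z/(1-x)\big)}{T_L\big(1/(1-x)\big)}\ \prod_{j=1}^{\ell}\Big(1-\frac{n(1-z)}{j}\Big).
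\end{align}
The absolute values of the coefficients of the product sum to at most $(2n)^\ell/\ell!\leq(6/x)^{xn}$. Those of $T_L$ sum to at most $3^L$, and the denominator is at least 1. Hence $|g|_d\leq(6d/x)^{xn}(6d)^L$, which is at most $2^{\gamma n}$ for small $x$ and large $n$.

We have $g(1)=1$ and $g(1-j/n)=0$ for $1\leq j\leq\ell$. The other eigenvalues of $\bar\Pi$ lie in $[0,1-x]$, where the numerator has modulus at most 1. The denominator is at least $\frac12(1+\sqrt x)^L$. Thus
\begin{align}
\|g(\bar\Pi)-\Pi\|\leq2\,(6/x)^{xn}(1+\sqrt x)^{-x^{1/4}n}.
\end{align}
For small $x$ this decays exponentially in $n$, because $x\log(6/x)=o(x^{3/4})$ as $x\to0$.
\end{proof}

The last lemma is needed only for quantum codes. It is a consequence of the operator form of weak monotonicity \cite{LKH}, and it plays the role of the decoder overlap bound in \cite[Eq.~(25)]{Kondra}. We include a direct proof.

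\begin{lemma}\label{lem:overlap}
Let $\Gamma\geq0$ act on $ZC$ and $\Gamma'\geq0$ act on $ZC'$. Then, on $ZCC'$,
\begin{align}
\|\Gamma^{1/2}\Gamma'^{1/2}\|^2\leq\|\Tr_Z\Gamma\|\,\|\Tr_Z\Gamma'\|.
\end{align}
\end{lemma}
\begin{proof}
In a basis of $Z$, let $a_{xy}$ and $b_{yz}$ be the blocks of $\Gamma^{1/2}$ and $\Gamma'^{1/2}$. They act on $C$ and $C'$, so they commute. For unit vectors $v,w$ with blocks $v_x,w_z$,
\begin{align}
\big|\langle v|\Gamma^{1/2}\Gamma'^{1/2}|w\rangle\big|^2=\Big|\sum_{x,y,z}\langle b_{yz}^\dagger v_x|a_{xy}w_z\rangle\Big|^2
\leq\sum_{x,y,z}\|b_{yz}^\dagger v_x\|^2\sum_{x,y,z}\|a_{xy}w_z\|^2 .
\end{align}
The claim follows from $\sum_{y,z}b_{yz}b_{yz}^\dagger=\Tr_Z\Gamma'$ and $\sum_{x,y}a_{xy}^\dagger a_{xy}=\Tr_Z\Gamma$.
\end{proof}

\section{Capacity Definitions}\label{Sec:Def}
In this section, we define three kinds of codes. The private and quantum codes are those of \cite{BKH}.

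\bigskip
\noindent\textbf{The ordinary classical code: }
Alice encodes $m\in\{1,\dots,M\}$ in an arbitrary state $\nu_m$ on ${A'}^n$. The isometry $V^{\ox n}$ maps it to $\sigma_m^{B^nE^n}$, and Bob measures a POVM $\{\Lambda_m\}$ on $B^n$. Let $e(n,M)$ be the minimum of $\max_m(1-\Tr\Lambda_m\sigma_m^{B^n})$ over all such codes. It is nondecreasing in $M$ and at least $1-|B|^n/M$. For $\eta<1$, let $M_{\rm c}(n,\eta)$ be the largest $M$ with $e(n,M)\leq\eta$. The classical capacity and the reliability function are
\begin{align}
\cC(\cN)=\inf_{\eta>0}\liminf_{n\to\infty}\frac1n\log M_{\rm c}(n,\eta),\qquad
\sE(r)=\liminf_{n\to\infty}-\frac1n\log e\big(n,\lceil2^{nr}\rceil\big),
\end{align}
where $\sE(r)=\infty$ is allowed. We also define
\begin{align}
M_*(n)=\max\big\{M:e(n,M)\leq M^{-1/2}\big\},\qquad r_*(\cN)=\sup\{r\geq0:\sE(r)\geq r/2\}.
\end{align}

For a given POVM, the least error probability of message $m$ over all inputs is
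\begin{align}\label{eq:em}
e_m:=1-\|\Pi\Lambda_m\Pi\|=1-\|\Lambda_m^{1/2}\Pi\Lambda_m^{1/2}\| .
\end{align}
Using the optimal inputs, we see that every nonempty set $G$ of messages satisfies
\begin{align}\label{eq:subcode}
e(n,|G|)\leq\max_{m\in G}e_m .
\end{align}

\noindent\textbf{The private classical code: }
An $(n,\epsilon,\delta)$ private code consists of states $\nu_m$ and a POVM as above, used with a uniformly random message. The joint state of the message and Bob's estimate must be within purified distance $\epsilon$ of perfect correlation. The joint state of the message and $E^n$ must be within purified distance $\delta$ of the uniform distribution tensored with some state $\omega^{E^n}$. Written out, the two conditions are
\begin{align}
\avg\sqrt{\Tr\Lambda_m\sigma_m^{B^n}}&\geq\sqrt{1-\epsilon^2},\label{eq:error}\\
\avg F(\sigma_m^{E^n},\omega)&\geq\sqrt{1-\delta^2}.\label{eq:privacy}
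\end{align}
The largest possible $M$ is denoted by $M(n,\epsilon,\delta)$, and
\begin{align}
\cP_{\epsilon,\delta}(\cN)=\liminf_{n\to\infty}\frac1n\log M(n,\epsilon,\delta),\qquad\cP(\cN)=\inf_{\epsilon,\delta>0}\cP_{\epsilon,\delta}(\cN).
\end{align}
Throughout, $\alpha=\sin^{-1}(\epsilon)$ and $\beta=\sin^{-1}(\delta)$. Outside the circle we use the exponential strong converse of Cheng, Hirche and Tomamichel. The left side below is the fidelity of the final state with an ideal secret key.

\begin{lemma}\label{lem:CHT}(Eq.~(2.20) and Theorem 2.5 in \cite{CHT})
For every channel $\cN$ and every $r>\cP(\cN)$ there is $\gamma_0>0$ with the following property. For all $n$, all $M\geq2^{nr}$, all inputs $\nu_m$, all POVMs $\{\Lambda_m\}$ and all states $\tau$ on $E^n$,
\begin{align}
\avg F\big(\Tr_{B^n}[\Lambda_m\sigma_m^{B^nE^n}],\tau\big)\leq2^{-\gamma_0n}.
\end{align}
\end{lemma}

\noindent\textbf{The entanglement generation code: }
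Alice sends the ${A'}^n$ part of a pure state on ${A'}^nR$, and Bob applies a channel $\cD_n:B^n\to A$, where $|A|=|R|=N$. The code has error $\epsilon$ if the resulting state is within purified distance $\epsilon$ of the maximally entangled state $\Phi^{AR}$. The largest possible $N$ is denoted by $N(n,\epsilon)$.

\section{The Private Capacity on the Boundary}\label{Sec:On}
In this section, we first give a sufficient and a necessary condition for a private code to exist. Both compare the quantity $\sqrt{1-\epsilon^2}-\delta$, which vanishes on the circle, with a difference of the same two terms.

\begin{theorem}\label{thm:twosided}
Let $\cN:A'\to B$ be a channel, let $0<\epsilon,\delta<1$, and let $n,M$ be positive integers.

\noindent(a) An $(n,\epsilon,\delta)$ private code with $M$ messages exists if
\begin{align}\label{eq:suff}
\sqrt{1-\epsilon^2}-\delta\leq\frac{1-\delta}{\sqrt M}-e(n,M).
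\end{align}
(b) If $\cN$ is anti-degradable and such a code exists, then
\begin{align}\label{eq:nec}
\sqrt{1-\epsilon^2}-\delta\leq\frac{|B|}{\sqrt M}-\frac{\delta}{4n}\,e\big(n,\lceil\delta M/2\rceil\big).
\end{align}
\end{theorem}

\begin{proof}
(a) We randomize the message as in \cite[Lemma 6]{GW}, and keep track of the exact dependence on $M$. The case $M=1$ is trivial. For $M\geq2$, take an optimal ordinary code and put
\begin{align}
\theta=\cos^{-1}(M^{-1/2}),\qquad a=\max\{\theta-\beta,0\}.
\end{align}
To send $m$, Alice uses the codeword $\nu_m$ with probability $\cos^2a$, and each other codeword with probability $\sin^2a/(M-1)$. The fidelity of this distribution with the uniform distribution is
\begin{align}
\cos a\cos\theta+\sin a\sin\theta=\cos(\theta-a)\geq\cos\beta .
\end{align}
By data processing, Eq.~(\ref{eq:privacy}) holds with $\omega$ the environment state for a uniformly random codeword. Bob decodes each message with probability at least $(1-e(n,M))\cos^2a$. So we have an $(n,\epsilon,\delta)$ code whenever
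\begin{align}\label{eq:direct}
\sqrt{1-e(n,M)}\,\cos a\geq\sqrt{1-\epsilon^2}.
\end{align}
As a function of $u=\cos\theta\in[0,1]$, the number $\cos a$ equals $u\cos\beta+\sqrt{1-u^2}\sin\beta$ up to its maximum at $u=\cos\beta$, and equals 1 afterwards. This function is concave, with values $\delta$ and $1$ at the endpoints. Hence
\begin{align}\label{eq:cosa}
\cos a\geq\delta+\frac{1-\delta}{\sqrt M}.
\end{align}
The left side of Eq.~(\ref{eq:direct}) is at least $\cos a-e(n,M)$, so Eq.~(\ref{eq:suff}) implies Eq.~(\ref{eq:direct}).

\medskip
(b) Let $\psi_m$ purify $\sigma_m^{B^nE^n}$ on $B^nE^nR$, with $|R|\geq|B|^n|E|^n$. Put $\omega'=\cM^{\ox n}(\omega)$, where $\cM$ is the anti-degrading map, and
\begin{align}
b_m=F(\sigma_m^{B^n},\omega')\geq F(\sigma_m^{E^n},\omega),\qquad c_m=\sqrt{1-b_m^2}.
\end{align}
By Uhlmann's theorem, $\omega'$ has a purification $\phi_m$ on $B^nE^nR$ with $\langle\phi_m|\psi_m\rangle=b_m$. Thus
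\begin{align}\label{eq:split}
\psi_m=\xi_m+b_m\phi_m,\qquad\|\xi_m\|=c_m,\qquad\avg c_m\leq\delta,
\end{align}
where the last inequality follows from Eq.~(\ref{eq:privacy}) and the concavity of $\sqrt{1-b^2}$.

The vector $\psi_m$ is fixed by $\bar\Pi$, although its two summands need not be. We can therefore also write
\begin{align}\label{eq:split2}
\psi_m=\bar\Pi\xi_m+b_m\bar\Pi\phi_m .
\end{align}
For the first term, Eqs.~(\ref{eq:gap}) and (\ref{eq:em}) give
\begin{align}
\|\Lambda_m^{1/2}\bar\Pi\|^2=\|\Lambda_m^{1/2}\bar\Pi^2\Lambda_m^{1/2}\|\leq1-\frac1n+\frac{1-e_m}{n}\leq\Big(1-\frac{e_m}{2n}\Big)^2 .
\end{align}
For the second term, all $\phi_m$ have the marginal $\omega'$ on $B^n$. Hence $\|\phi\|_B=1$, and $\|\bar\Pi\phi\|_B\leq|B|$ by Lemma~\ref{lem:norm}. We apply $\Lambda_m^{1/2}$ to Eq.~(\ref{eq:split2}), take norms and average. By Eqs.~(\ref{eq:error}) and (\ref{eq:guess}),
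\begin{align}\label{eq:key}
\sqrt{1-\epsilon^2}\leq\avg\|\Lambda_m^{1/2}\psi_m\|\leq\avg c_m\Big(1-\frac{e_m}{2n}\Big)+\frac{|B|}{\sqrt M}.
\end{align}

Let $t=e(n,\lceil\delta M/2\rceil)$ and $G=\{m:e_m<t\}$. By Eq.~(\ref{eq:subcode}) and monotonicity, $|G|<\lceil\delta M/2\rceil$, and so $|G|<\delta M/2$. Since $c_m\leq1$,
\begin{align}
\avg c_m\Big(1-\frac{e_m}{2n}\Big)\leq\Big(1-\frac t{2n}\Big)\avg c_m+\frac t{2n}\,\frac{|G|}M\leq\delta-\frac{\delta t}{4n}.
\end{align}
Inserting this in Eq.~(\ref{eq:key}) proves Eq.~(\ref{eq:nec}).
\end{proof}

On the circle the two conditions match up to a polynomial factor in $M$, which gives the main result.

\begin{theorem}\label{thm:main}
Let $\cN:A'\to B$ be an anti-degradable channel, and let $0<\epsilon,\delta<1$ satisfy $\epsilon^2+\delta^2=1$. Then, for every $n$,
\begin{align}\label{eq:sandwich}
\big\lfloor(1-\delta)^2M_*(n)\big\rfloor\leq M(n,\epsilon,\delta)\leq\frac{32\,n^2|B|^2}{\delta^2}\,M_*(n).
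\end{align}
Consequently,
\begin{align}
\cP_{\epsilon,\delta}(\cN)=r_*(\cN)=\sup\{r\geq0:\sE(r)\geq r/2\},
\end{align}
and this rate is positive if $\cN$ is not constant.
\end{theorem}

\begin{proof}
The left sides of Eqs.~(\ref{eq:suff}) and (\ref{eq:nec}) are now 0. If $M=\lfloor(1-\delta)^2M_*(n)\rfloor$ is at least 1, then $e(n,M)\leq M_*(n)^{-1/2}\leq(1-\delta)/\sqrt M$. So Theorem~\ref{thm:twosided}(a) gives the lower bound.

For the upper bound, let $M=M(n,\epsilon,\delta)$ and $x=\delta^2M/(16n^2|B|^2)$. Theorem~\ref{thm:twosided}(b) says that $e(n,\lceil\delta M/2\rceil)\leq x^{-1/2}$. If $x\geq1$, then $\lfloor x\rfloor\leq\delta M/2$ gives $e(n,\lfloor x\rfloor)\leq\lfloor x\rfloor^{-1/2}$, so $\lfloor x\rfloor\leq M_*(n)$. In every case $x\leq2M_*(n)$, since $M_*(n)\geq1$. This proves Eq.~(\ref{eq:sandwich}).

It follows that $\cP_{\epsilon,\delta}(\cN)=\liminf_n\frac1n\log M_*(n)$. If this number exceeds $r\geq0$, then $M_*(n)\geq\lceil2^{nr}\rceil$ for all large $n$. Thus $e(n,\lceil2^{nr}\rceil)\leq M_*(n)^{-1/2}\leq2^{-nr/2}$, and $r\leq r_*$. Conversely, suppose that $\sE(r)\geq r/2$ and $0\leq r'<r$. For all large $n$,
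\begin{align}
e\big(n,\lceil2^{nr'}\rceil\big)\leq e\big(n,\lceil2^{nr}\rceil\big)\leq2^{-n(r+r')/4}\leq\lceil2^{nr'}\rceil^{-1/2},
\end{align}
so $M_*(n)\geq2^{nr'}$. Hence $\cP_{\epsilon,\delta}(\cN)=r_*$.

If $\cN$ is not constant, two input states and a measurement turn it into a classical channel of positive capacity. The random coding bound for that channel \cite{Gallager} keeps $\sE(r)$ away from 0 as $r\to0$, so $r_*>0$.
\end{proof}

Unlike Eq.~(\ref{eq:BKH}), the upper bound in Eq.~(\ref{eq:sandwich}) has to depend on the dimension. For one use of the 50\% erasure channel of dimension $d$, sending basis states gives $M(1,\frac1{\sqrt2},\frac1{\sqrt2})\geq d$, with $\omega$ the erasure flag. On the other hand, $e(1,M)\geq\frac12(1-\frac1M)$ gives $M_*(1)\leq5$. So the theorem relies on the tensor product structure of $\cN^{\ox n}$, which enters through $\bar\Pi$.

We now evaluate $r_*$. For a function $E_0$ on $[0,\infty)$, put
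\begin{align}
r_-=\max_{0\leq s\leq1}\frac{E_0(s)}{s+\frac12},\qquad r_+=\sup_{s\geq0}\frac{E_0(s)}{s+\frac12}.
\end{align}

\begin{corollary}\label{cor:examples}
Let $0<\epsilon,\delta<1$ satisfy $\epsilon^2+\delta^2=1$.

\noindent(a) For a classical-quantum channel $\cN(\rho)=\sum_x\langle x|\rho|x\rangle W_x$, we have $r_-\leq\cP_{\epsilon,\delta}(\cN)\leq r_+$, where
\begin{align}
E_0(s)=\max_q\Big\{-\log\Tr\Big(\sum_xq(x)W_x^{1/(1+s)}\Big)^{1+s}\Big\}
\end{align}
and $q$ ranges over probability distributions.

\noindent(b) For the quantum erasure channel with input dimension $d\geq4$ and erasure probability $\frac12\leq p<1$,
\begin{align}\label{eq:erasure}
\cP_{\epsilon,\delta}(\cN)=\max_{0\leq s\leq1}\frac{-\log\big(p+(1-p)d^{-s}\big)}{s+\frac12}.
\end{align}
\end{corollary}

\begin{proof}
These channels are anti-degradable, so Theorem~\ref{thm:main} applies. Suppose that for all $0<r'<r$,
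\begin{align}\label{eq:rcsp}
\max_{0\leq s\leq1}\{E_0(s)-sr\}\leq\sE(r)\leq\sup_{s\geq0}\{E_0(s)-sr'\}.
\end{align}
The first inequality gives $\sE(r_-)\geq r_-/2$. For $r>r'>r_+$, the second gives $\sE(r)\leq r_+/2<r/2$. Hence $r_-\leq r_*\leq r_+$. For classical-quantum channels, Eq.~(\ref{eq:rcsp}) consists of the achievability bound of \cite{Renes,LY} and the sphere packing bound of \cite{Dalai}. This proves (a).

For (b), let $E_0(s)=-\log(p+(1-p)d^{-s})$, and let $K$ be the binomial number of unerased systems. Random strings of basis states have average error at most
\begin{align}\label{eq:erasureup}
\mathbb E\min\{1,Md^{-K}\}\leq M^s\,2^{-nE_0(s)},\qquad0\leq s\leq1 .
\end{align}
Discarding the worse half of the codewords gives the first inequality in Eq.~(\ref{eq:rcsp}). Given the erasure pattern, Bob holds a system of dimension $d^K$. So any code, entangled or not, has conditional average success probability at most $d^K/M$, and
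\begin{align}\label{eq:erasurelow}
e(n,M)\geq\mathbb E\max\{1-d^K/M,0\}\geq\tfrac12\Pr[d^K\leq M/2].
\end{align}
Cram\'er's theorem now gives the second inequality in Eq.~(\ref{eq:rcsp}).

It remains to show that $r_-=r_+$. The derivative of $E_0(s)/(s+\frac12)$ has the sign of $(s+\frac12)E_0'(s)-E_0(s)$, which is nonincreasing because $E_0$ is concave. So it suffices that $\frac32E_0'(1)\leq E_0(1)$. With $y=(p+(1-p)/d)^{-1}\in(1,2)$, this condition reads
\begin{align}
\frac32\,\frac{\log d}{d-1}\leq\frac{\log y}{y-1}.
\end{align}
The function $(\log y)/(y-1)$ is decreasing. Thus the right side is at least 1, and the left side is at most 1 for $d\geq4$.
\end{proof}

For $d=4$ and $p=\frac12$, Eq.~(\ref{eq:erasure}) evaluates to about $0.454$. It never exceeds $2\log(1/p)$, whereas the classical capacity $(1-p)\log d$ is unbounded in $d$. The bounds in (a) can also coincide. For the binary symmetric channel with crossover probability $0.1$, the function $E_0$ is concave with $E_0(1)\approx0.322$ and $E_0'(1)\approx0.189$. The rate on the circle is then $r_-=r_+\approx0.216$, while $\cC\approx0.531$.

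\section{The Private Capacity on Either Side of the Boundary}\label{Sec:Off}
In this section, we determine the code size off the circle. Inside the circle, the constant of \cite{BKH} is essentially exact for each non-constant channel.

\begin{theorem}\label{thm:inside}
Let $\cN$ be a non-constant anti-degradable channel, and let $\epsilon,\delta>0$ satisfy $\epsilon^2+\delta^2<1$. Then, for all large $n$,
\begin{align}
\Big\lceil\frac1{\cos^2(\alpha+\beta)}\Big\rceil-1\leq M(n,\epsilon,\delta)\leq\Big\lfloor\frac1{\cos^2(\alpha+\beta)}\Big\rfloor .
\end{align}
The two sides agree unless $1/\cos^2(\alpha+\beta)$ is an integer.
\end{theorem}
\begin{proof}
The upper bound is Eq.~(\ref{eq:BKH}). Fix $M<1/\cos^2(\alpha+\beta)$. In the proof of Theorem~\ref{thm:twosided}(a) we then have $\theta<\alpha+\beta$, so $a<\alpha$ and $\cos a>\sqrt{1-\epsilon^2}$. Since $\cC(\cN)>0$, the error $e(n,M)$ tends to 0. Thus Eq.~(\ref{eq:direct}) holds for large $n$.
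\end{proof}

Outside the circle, anti-degradability is not needed. The assumption of the next theorem holds in particular for all non-constant anti-degradable channels.

\begin{theorem}\label{thm:outside}
Let $\cN$ be any channel with $\cP(\cN)<\cC(\cN)$. Let $0<\epsilon,\delta<1$ satisfy $\epsilon^2+\delta^2>1$, and put
\begin{align}
\eta=\frac{\epsilon^2+\delta^2-1}{\delta^2}\in(0,1).
\end{align}
Then there is $\gamma>0$ such that, for all large $n$ and all $\kappa$ with $2^{-\gamma n}\leq\kappa<1-\eta$,
\begin{align}\label{eq:outside}
M_{\rm c}(n,\eta)\leq M(n,\epsilon,\delta)\leq\frac4{\delta\kappa}\,M_{\rm c}(n,\eta+\kappa).
\end{align}
\end{theorem}

\begin{proof}
We have $\sqrt{1-\epsilon^2}=\delta\sqrt{1-\eta}$, so the lower bound follows from Eqs.~(\ref{eq:direct}) and (\ref{eq:cosa}).

Fix $r$ with $\cP(\cN)<r<\cC(\cN)$, and take $\gamma_0$ from Lemma~\ref{lem:CHT}. Consider a private code with $M=M(n,\epsilon,\delta)$ messages. By the lower bound, $M\geq2^{nr}$ for large $n$. We use the decomposition in Eq.~(\ref{eq:split}), this time with $b_m=F(\sigma_m^{E^n},\omega)$ and with $\phi_m$ a purification of $\omega^{E^n}$. Applying $\Pi$ gives $\psi_m=\Pi\xi_m+b_mu_m$, where $u_m=\Pi\phi_m$. By Eqs.~(\ref{eq:em}) and (\ref{eq:error}),
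\begin{align}\label{eq:key2}
\delta\sqrt{1-\eta}\leq\avg c_m\sqrt{1-e_m}+\avg\|\Lambda_m^{1/2}u_m\| .
\end{align}

We claim that the last term is exponentially small. By Lemma~\ref{lem:poly} with $d=|E|$, there is a polynomial $g$ with $|g|_d\leq2^{\gamma_0n/2}$ and $\|g(\bar\Pi)-\Pi\|\leq2^{-\gamma'n}$. Put $\chi_m=g(\bar\Pi)\phi_m$. Since $\|\phi\|_E=1$, Eq.~(\ref{eq:cost}) gives a state $\tau$ such that, for all $m$,
\begin{align}
(\Lambda_m^{1/2}\chi_m)^{E^n}\leq\chi_m^{E^n}\leq2^{\gamma_0n}\tau .
\end{align}
Therefore
\begin{align}
\|\Lambda_m^{1/2}u_m\|^2&\leq\big|\langle\Lambda_m^{1/2}u_m|\Lambda_m^{1/2}\chi_m\rangle\big|+2^{-\gamma'n}\nonumber\\
&\leq2^{\gamma_0n/2}\,F\big((\Lambda_m^{1/2}u_m)^{E^n},\tau\big)+2^{-\gamma'n},
\end{align}
where the first line uses $\|u_m-\chi_m\|\leq2^{-\gamma'n}$, and the second uses Uhlmann's theorem and the monotonicity of $F$. Each $u_m$ is fixed by $\Pi$ and has norm at most 1. It is thus a purified channel output multiplied by a number in $[0,1]$. So Lemma~\ref{lem:CHT} bounds the average of these fidelities by $2^{-\gamma_0n}$. By the Cauchy--Schwarz inequality,
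\begin{align}
\avg\|\Lambda_m^{1/2}u_m\|\leq\big(2^{-\gamma_0n/2}+2^{-\gamma'n}\big)^{1/2}\leq\frac\delta4\,2^{-\gamma n}\leq\frac{\delta\kappa}4
\end{align}
for a suitable $\gamma>0$ and all large $n$.

Let $G=\{m:e_m\leq\eta+\kappa\}$, so that $|G|\leq M_{\rm c}(n,\eta+\kappa)$ by Eq.~(\ref{eq:subcode}). Splitting the first sum in Eq.~(\ref{eq:key2}) according to $G$, we obtain
\begin{align}
\delta\sqrt{1-\eta}\leq\delta\sqrt{1-\eta-\kappa}+\frac{|G|}M+\frac{\delta\kappa}4 .
\end{align}
Since $\sqrt{1-\eta}-\sqrt{1-\eta-\kappa}\geq\kappa/2$, this gives $|G|\geq\delta\kappa M/4$, as required.
\end{proof}

The strong converse for the classical capacity \cite{CT} states that $\frac1n\log M_{\rm c}(n,\eta)\to\cC(\cN)$ for every channel and every $\eta\in(0,1)$. Together with Theorem~\ref{thm:outside}, it gives the third line of Eq.~(\ref{eq:picture}).

Second-order expansions, such as those of \cite{TT}, also transfer. Suppose that $\log M_{\rm c}(n,\eta)=n\cC+\sqrt n\,h(\eta)+o(\sqrt n)$ for all $\eta\in(0,1)$, with $h$ continuous. Letting $\kappa\to0$ after $n\to\infty$ in Eq.~(\ref{eq:outside}) gives the same expansion for $\log M(n,\epsilon,\delta)$. For the erasure channel with $d\geq2$ and $0<p<1$, the function $h$ follows from Eqs.~(\ref{eq:erasureup}) and (\ref{eq:erasurelow}) by expurgation and the central limit theorem. Outside the circle we obtain
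\begin{align}
\log M(n,\epsilon,\delta)=\Big[n(1-p)+\sqrt{np(1-p)}\ \Phi_{\rm N}^{-1}\Big(\frac{\epsilon^2+\delta^2-1}{\delta^2}\Big)\Big]\log d+o(\sqrt n),
\end{align}
where $\Phi_{\rm N}$ is the standard normal distribution function.

\section{The Quantum Capacity on the Boundary}\label{Sec:Quantum}
In this section, we consider the error $\epsilon=1/\sqrt2$, at which the pretty strong converse of \cite{BKH} ends. As in \cite{Kondra}, we place copies of the decoder on different outputs of a symmetric extension. At this error it is enough to compare placements that share at most one output.

\begin{theorem}\label{thm:quantum}
Let $\cN:A'\to B$ be an anti-degradable channel with $|B|=d$. Every entanglement generation code of dimension $N$ and error $\epsilon$ for $n$ uses satisfies
\begin{align}\label{eq:qbound}
1-\epsilon^2\leq\frac12+\frac1{2n}\Big(\frac{dn+1}N-1\Big).
\end{align}
In particular, $N(n,1/\sqrt2)\leq dn+1$. For every $d\geq2$ there is an anti-degradable channel with $|B|=d$ such that $N(n,1/\sqrt2)\geq(d-1)n+2$ for all $n$.
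\end{theorem}

\begin{proof}
Following $V$ by a dilation of the anti-degrading map gives an isometry $W_0:A'\hookrightarrow BB'E'$ whose marginals on $B$ and on $B'$ are both $\cN$. Let $T$ swap $B$ and $B'$. We add a qubit with bit flip $X$, and put
\begin{align}
W=\frac1{\sqrt2}\big(W_0\ox\ket0+TW_0\ox\ket1\big),\qquad J=T\ox X .
\end{align}
Then $W$ is a dilation of $\cN$, the operator $J$ is a Hermitian unitary, and $JW=W$. Let $\Psi$ be the result of applying $W^{\ox n}$ to Alice's state, so that $J_i\Psi=\Psi$ for all $i$.

Let $\Gamma=(\cD_n^\dagger\ox{\rm id}_R)(\proj\Phi)$. It satisfies $0\leq\Gamma\leq\1$ and $\Tr_R\Gamma=\1/N$, and $f:=\langle\Psi|\Gamma|\Psi\rangle\geq1-\epsilon^2$. We may assume $f>0$. Consider
\begin{align}
Y=\Big(\1+\sum_{i=1}^nJ_i\Big)J_1\cdots J_n .
\end{align}
On a joint eigenspace where $k$ of the $J_i$ equal $-1$, it has eigenvalue $(-1)^k(n+1-2k)$. This is $n+1$ for $k=0$ and at least $-(n-1)$ otherwise. Hence $Y\geq2n\proj\Psi-(n-1)\1$. The vector $v=\Gamma\Psi$ has $\langle\Psi|v\rangle=f$ and $\|v\|^2\leq f$, so
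\begin{align}\label{eq:qlow}
\langle v|Y|v\rangle\geq2nf^2-(n-1)f .
\end{align}

On the other hand, $Y$ is a sum of $n+1$ unitaries $U$, and each satisfies
\begin{align}
|\langle v|U|v\rangle|\leq f\,\|\Gamma^{1/2}U\Gamma^{1/2}\|=f\,\|\Gamma^{1/2}(U\Gamma U^\dagger)^{1/2}\| .
\end{align}
For $U=J_1\cdots J_n$, the operators $\Gamma$ and $U\Gamma U^\dagger$ share only the system $Z=R$. Lemma~\ref{lem:overlap} then bounds the norm by $1/N$. For $U=\prod_{j\neq i}J_j$, they share $Z=RB_i$, and the bound is $d/N$. Thus $\langle v|Y|v\rangle\leq f(dn+1)/N$. Comparing with Eq.~(\ref{eq:qlow}) and dividing by $2nf$ proves Eq.~(\ref{eq:qbound}).

For the lower bound we use a single-excitation code; codes of this kind appear in \cite{Faist,CAS}. Take the $d$-level amplitude damping channel
\begin{align}
V\ket0=\ket0^B\ket0^E,\qquad V\ket j=\frac{\ket j^B\ket0^E+\ket0^B\ket j^E}{\sqrt2}\quad(1\leq j<d).
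\end{align}
It equals its complementary channel, so it is anti-degradable. On strings with at most one nonzero letter, $V^{\ox n}$ acts as the same isometry with $D=(d-1)n+1$ levels. Let $N\geq D$. Alice prepares
\begin{align}
\frac1{\sqrt{D+1}}\Big(\sqrt2\,\ket0\ket0+\sum_{j=1}^{D-1}\ket j\ket j\Big),
\end{align}
and Bob embeds his $D$ levels in $A$. Only the component with the environment in $\ket0$ overlaps with $\Phi^{AR}$, and
\begin{align}
f=\frac1{N(D+1)}\Big(\sqrt2+\frac{D-1}{\sqrt2}\Big)^2=\frac{D+1}{2N}.
\end{align}
For $N=D+1=(d-1)n+2$ this equals $\frac12$.
\end{proof}

For $N=D$, the same code attains Eq.~(\ref{eq:qbound}) with equality, for all $n$ and $d$.

\section{Discussion}\label{Sec:Discussion}

The two boundaries in \cite{BKH} are of different kinds. At error $1/\sqrt2$, an anti-degradable channel carries at most logarithmically many qubits. On the circle $\epsilon^2+\delta^2=1$, with $0<\epsilon,\delta<1$, a non-constant anti-degradable channel carries private messages at the positive rate $r_*$. An optimal rate is obtained by randomizing the message and then using an ordinary code. Our converse uses anti-degradability only to pass the privacy condition from the environment to Bob. Since full transposition preserves fidelity, Theorem~\ref{thm:main} also holds for the transpose anti-degradable channels studied in \cite{Hirche}.

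The value $r_*$ belongs to the definitions of \cite{MW,BKH}. The factor $\frac12$ comes from the term $1/\sqrt M$ in the purified distance, and we make no claim about other distances. If the constraints may be exceeded by arbitrary $o(1)$ terms, as in \cite{GW}, then Theorem~\ref{thm:outside} gives the rate $\cC$ on the circle.

Several questions remain. We do not know whether the factor $n^2$ in Eq.~(\ref{eq:sandwich}) is needed, nor the exact maximum between $(d-1)n+2$ and $dn+1$ in Theorem~\ref{thm:quantum}. We have not evaluated $r_*$ when $r_-<r_+$, as happens for the 50\% qubit erasure channel, because this requires the reliability function below the critical rate. Finally, Theorem~\ref{thm:twosided}(a) shows that $r_*$ is achievable on the circle for every channel, but we have no matching formula for channels of positive private capacity.

\end{document}
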